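# When Do Persistent Prototypes Converge? The Exact Stability Region of Prototypical Modality Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multimodal online federated learning, the Prototypical Modality Mitigation (PMM) algorithm replaces a missing modality by a running average of class-mean features. These prototypes train the encoders that produce the next prototypes, so the law of large numbers does not apply to them. We ask for which laws of sensor failure they converge on all data, and answer this for linear encoders with an additive head. For the squared loss we give a necessary and sufficient condition on the co-availability of pairs of sensors. For $M$ independent sensors with failure rates $\lambda_m$, it reads

$$\sum_m\lambda_m\le 4+\frac{(M-2)^2}{\sum_m 1/\lambda_m}.$$

When the condition fails, there are data on which the prototypes are unbounded and the regret is superlinear. In particular, repairing one sensor can destabilize a stable system. For the logistic loss, every law that allows partial observations admits data on which PMM fails to converge. We also give two modifications that restore convergence.

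## I. Introduction

Internet of Things (IoT) devices observe their surroundings through several sensors, receive data as a stream, and lose individual sensors from time to time. Wang et al. [1] model collaborative training under these conditions as Multimodal Online Federated Learning (MMO-FL). Their remedy for a lost sensor is PMM. For every class and modality, the server keeps a *persistent prototype*, the average over past rounds of the class-mean features. A client that lacks the modality trains with this prototype in its place. Remark 1 of [1] justifies the construction by the law of large numbers.

The averaged features, however, do not come from a fixed distribution. The prototype of one modality changes the gradients of the other encoders. On complete samples the first encoder adapts to those changes, which moves its prototype again. This raises a question that the regret analysis of [1] does not address: *for which laws of sensor failure do the persistent prototypes converge, whatever the data?* We answer it in a basic convex instance of MMO-FL. The results are as follows.

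1. For the squared loss and arbitrarily correlated failures, we characterize the stable laws exactly. Outside the stable region the regret can grow like $T^{1+\kappa}$ with $\kappa>0$ (Theorem 1).
2. For independent failures we solve the criterion in closed form. If one sensor is perfectly reliable, stability holds exactly when at most four modalities are missing on average (Theorem 2).
3. For the logistic loss, no nontrivial law is stable. With two modalities and an arbitrarily small missing rate, the prototypes can oscillate forever (Theorem 3).
4. We restore convergence by balancing availability or by storing prototypes at the encoder input (Theorem 4).

Section II discusses earlier work. Sections III and IV fix the model and the protocol. Section V states the main results, Section VI gives the modifications, Section VII works through examples, and Section VIII concludes. Proofs are in the appendices.

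## II. Related Work

### A. Multimodal Online Federated Learning

The regret bound of [1] for missing modalities assumes bounded parameters and sets the missing gradient blocks to zero. It does not involve prototypes. The sequel [2] treats imbalance in data quantity and quality, again with cumulative prototypes and an assumption of bounded parameters. Theorem 1 shows that substitution can itself destroy this boundedness.

### B. Prototype Federated Learning

FedProto [3] uses prototypes in a regularizer. Its analysis charges their movement to an additive error in each round and does not show that they converge. Bao et al. [4] substitute class prototypes for missing features, and recent methods synthesize features conditioned on prototypes [5]. We know of no earlier result that determines when substitution converges.

### C. Learning with Self-Generated Targets

The closest mathematical precedent is temporal-difference learning, which converges on-policy [6] and can diverge off-policy [7]. Kolter [8] gives a matrix inequality on the sampling distribution for given features. Asadi et al. [9] give a general sufficient contraction condition, and a spectral test for each linear instance. Our criterion eliminates the data altogether and is necessary as well as sufficient.

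Several of our tools are borrowed. Duality with diagonal multipliers comes from diagonal stability [10] and robust control [11]. The separation of time scales follows [12], [13], and the cone argument is standard in stable manifold theory. Cycling of averaged best responses goes back to Shapley [14].

## III. System Model

Table I lists the main symbols.

**Table I: Key Notations**

| Symbol | Meaning |
|---|---|
| $K,\ M,\ E$ | Numbers of clients, modalities and local iterations |
| $w^m,\ p^m_y$ | Encoder of modality $m$ and its prototype for class $y$ |
| $O,\ \pi$ | Set of available modalities and its law |
| $\Pi_{ij}$ | $\Pr(j\in O\mid i\in O)$ |
| $\mu_y,\ \Sigma$ | Class mean and within-class covariance of the input |
| $\operatorname{He}X$ | $(X+X^*)/2$ |

A sample consists of inputs $x=(x^1,\dots,x^M)$ and a class $y$ from a finite set. The inputs may be outputs of frozen networks. Encoder $m$ returns $\langle w^m,x^m\rangle$, and the head adds these features to give a score $f$. We consider two losses:

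- the *squared loss* $\ell(f,y)=\frac12(f-o_y)^2$, with arbitrary class targets $o_y$;
- the *logistic loss* $\ell(f,y)=\log(1+e^{-yf})$, with $y=\pm1$.

Least-squares training on one-hot labels splits into independent copies of the first case.

Let $F_t(w)$ be the mean loss on the data of round $t$ with all modalities present. As in [1],

$$\mathrm{Reg}_T=\sum_{t\le T}F_t(w_t)-\inf_w\sum_{t\le T}F_t(w).$$

## IV. The Workflow of PMM

The state is $\xi_t=(w_t,p_t)$, and "almost every" refers to Lebesgue measure on $\xi_1$. The learning rate is $\eta_t=\eta t^{-a}$ for a fixed $a\in(0,1)$. Round $t$ has three steps.

**1) Client – Data Collection.** Each client receives a batch and an available set $O$.

**2) Client – Local Update.** Starting from $w_t$, and with $p=p_t$ frozen, the client takes $E$ gradient steps on the batch mean of

$$\ell\Big(\sum_{m\in O}\langle w^m,x^m\rangle+\sum_{m\notin O}p^m_y,\ y\Big).\tag{1}$$

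A complete client, meaning one with $O=[M]$, also uploads the class means of its updated features.

**3) Server – Aggregation.** The average of the local models is $w_{t+1}$. With $\hat p_t$ the average of the uploaded class means,

$$p_{t+1}=p_t+\frac{\hat p_t-p_t}{t+1}.\tag{2}$$

If no client is complete, $p_{t+1}=p_t$.

These are the displayed update rules of [1], with $p_1$ counted as the first term of the average. That paper also recommends normalizing prototypes but gives no formula, and we do not model this step.

## V. Theoretical Analysis

We treat the squared loss under general failures, then under independent failures, and finally the logistic loss. The *configuration* of a round is the list of all clients' batches and available sets. Two assumptions are in force throughout.

**Assumption 1.** Configurations take finitely many values. For each $b\in(0,1)$, their empirical law over the $\lceil t^b\rceil$ rounds starting at $t$ tends to a fixed law $\mathbb P$.

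**Assumption 2.** Under $\mathbb P$, the available sets are independent of the batches. Each available set has law $\pi$, with $\pi([M])>0$. All batches have the same law and contain a fixed positive number of samples from each class.

Assumption 1 holds for periodic schedules. It holds almost surely for i.i.d. rounds, by Hoeffding's inequality and the Borel–Cantelli lemma. Clients may fail simultaneously, as they do in the experiments of [1].

Below, $(x,y)$ is a uniform sample from a random batch, $\mu_y=\mathbb E[x\mid y]$, and $\Sigma=\mathbb E(x-\mu_y)(x-\mu_y)^\top$.

### A. Squared loss with arbitrary failures

Define

$$\Omega=\{\omega\in\mathbb C:|\omega|^2<\operatorname{Re}\omega\},\qquad \Pi_\omega=(1-\omega)\mathbf 1\mathbf 1^\top+\omega\Pi .$$

**Condition (S).** For every $\omega\in\Omega$ there is a complex matrix $D=\operatorname{diag}(d_i)$, with all $\operatorname{Re}d_i>0$, such that

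$$\operatorname{He}(D\Pi)\succeq0\quad\text{and}\quad\operatorname{He}(D\Pi_\omega)\succeq0 .$$

**Theorem 1.** *Consider the squared loss.*

*(a) If (S) holds, then on every stream with $\Sigma\succ0$ the state converges, to a limit independent of the initial state.*

*(b) If (S) fails, there are $\kappa>0$ and a batch with $\Sigma\succ0$ with the following property. Suppose every client holds this batch in every round and $\eta$ is sufficiently small. Then for almost every initial state the prototypes are unbounded, and $\mathrm{Reg}_T\ge T^{1+\kappa}$ for all large $T$.*

*Proof.* See Appendix B. ∎

We call $\pi$ *stable* if (S) holds. Stability depends only on pairwise co-availability, and not on $K$, $E$ or $a$. The divergence in (b) occurs on constant data and cannot be removed by reducing $\eta$.

**Corollary 1.** *Every law on two modalities is stable. So is every law under which all modalities have the same missing rate. Conversely, if $\Pi+\Pi^\top\not\succeq0$, then $\pi$ is unstable, and Theorem 1(b) holds with two classes and one input coordinate per modality.*

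*Proof.* See Appendix B. ∎

### B. Squared loss with independent failures

**Theorem 2.** *Let the modalities be missing independently, with probabilities $\lambda_m\in[0,1)$. Put $h=(\sum_m1/\lambda_m)^{-1}$, with $h=0$ if some $\lambda_m=0$. Then $\pi$ is stable if and only if*

$$\sum_m\lambda_m\le4+(M-2)^2h .\tag{3}$$

*Proof.* See Appendix C. ∎

With one perfectly reliable sensor, the threshold is four missing modalities on average, whatever $M$ is.

Up to five independent sensors are always stable. This is clear for $M\le4$. For $M=5$, we have $\sum_m\lambda_m\le4+\min_m\lambda_m$ and $h\ge\min_m\lambda_m/5$. Six sensors can be unstable: take one reliable sensor and five with rates above $4/5$.

### C. Logistic loss

**Theorem 3.** *Suppose $\pi$ gives positive probability to some set other than $\emptyset$ and $[M]$. There is a batch, whose full-modality logistic loss has a unique minimizer, with the following property. If every client holds it in every round and $\eta$ is sufficiently small, then:*

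*(a) every trajectory is bounded;*

*(b) for almost every initial state, neither $w_t$ nor $p_t$ converges, and $\limsup_T\mathrm{Reg}_T/T>0$;*

*(c) if $M=2$ and only modality 2 can be missing, then for almost every initial state its prototypes accumulate at every point of a nonconstant periodic orbit of their limiting planar flow.*

*Proof.* See Appendix D. ∎

The flow in (c) runs in time proportional to $\log t$. The increments of $p_t$ are $O(1/t)$, so the prototypes can appear to have settled when they have not.

## VI. Stabilized Prototype Algorithms

Each of the following modifications removes one cause of instability.

**Balanced PMM.** Let $\lambda_m=\Pr(m\notin O)$. Each client keeps each available modality $m$ independently with probability $(1-\max_j\lambda_j)/(1-\lambda_m)$, and treats the others as missing.

**Input PMM.** Complete clients upload class means of the *inputs*, which the server averages by (2) into $\bar\mu^m_y$. Clients replace $p^m_y$ in (1) by $\langle w^m,\bar\mu_y^m\rangle$ and differentiate this term too. This is the analogue of Baird's residual gradient method [7].

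**Theorem 4.** *For every law $\pi$ and every initial state:*

*(a) Balanced PMM converges almost surely for the squared loss whenever $\Sigma\succ0$;*

*(b) Input PMM converges for both losses whenever the expected full-modality loss has a unique minimizer.*

*Proof.* See Appendix E. ∎

**Remark 1 (Cost).** Balancing adds no communication, but it discards data, and by Theorem 3 it gives no guarantee for the logistic loss. Input PMM transmits larger prototypes and reveals input means.

**Remark 2 (Bias).** We do not claim that the limits in Theorems 1 and 4 minimize the full-modality loss.

## VII. Worked Examples

**Repairing a sensor.** Ten independent sensors with failure rate $1/2$ are stable by Corollary 1. If one is made perfectly reliable, then $\sum_m\lambda_m=4.5$ and $h=0$, so the system becomes unstable.

**Rare shared failures.** Let $M=4$ and $0<\lambda<1$. Give each of the available sets $\{1,2\}$ and $\{1,3\}$ probability $\lambda/2$, and give $[4]$ the rest. For $x=(1,-1,-1,1)^\top$ we have $\Pi x=0$, while $(\Pi^\top x)_4=\lambda^2/(2-\lambda)\ne0$. Hence $\Pi+\Pi^\top\not\succeq0$. Correlated failures can therefore be unstable at arbitrarily small rates.

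**One failure at a time.** Let $M=3$. Sensor 1 never fails, and sensors 2 and 3 fail on disjoint events of probabilities $\lambda_2,\lambda_3>0$, with $\lambda_2+\lambda_3<1$. First take $\lambda_2=\lambda_3=1-k$. The form $x^\top\Pi x$ is positive on $(0,1,-1)$, and its minimum over vectors $(x_1,1,1)$ is $6-2/k-(1+k)^2$. It is thus positive definite for $\lambda_2+\lambda_3<5-\sqrt{17}$. Above this value it is indefinite, and the law is unstable.

**Complex frequencies are needed.** By continuity, the last family contains a law with $\lambda_2\ne\lambda_3$ for which $\Pi+\Pi^\top\succeq0$ has a real null vector $x\neq0$. For this law $D=I$ works at every real $\omega\in\Omega$. Nevertheless (S) fails.

To see this, suppose (S) holds. Let $\omega\to0$ in $\Omega$ with $\omega/|\omega|\to\mathrm i$, and take a limit $d\neq0$ of the normalized multipliers. Then $\operatorname{He}(d\mathbf 1^\top)\succeq0$, which forces $d=c\mathbf 1$. Next, $\operatorname{He}(c\Pi)\succeq0$ and $x^\top\Pi x=0$ give $(c-\bar c)\Pi x=0$. The three availability patterns are linearly independent, so $\Pi$ is invertible and $c>0$.

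The second inequality in (S) now gives $\operatorname{Re}(\mathrm i\,v^*\Pi v)\ge0$ whenever $\mathbf 1^\top v=0$. Replacing $v$ by $\bar v$ gives equality. For $v=(1,-1+\mathrm i,-\mathrm i)^\top$, equality means $\Pi_{12}+\Pi_{23}+\Pi_{31}=\Pi_{21}+\Pi_{32}+\Pi_{13}$. But the two sides differ by

$$(\lambda_3-\lambda_2)\Big(1+\frac{1-\lambda_2-\lambda_3}{(1-\lambda_2)(1-\lambda_3)}\Big)\neq0 .$$

## VIII. Conclusion

Persistent prototypes form a feedback system whose worst-case behavior is determined by the failure law and the loss. We found the exact stability region for the squared loss and showed that it is trivial for the logistic loss. The negative results use constructed data and do not say how often instability occurs in practice. Trainable nonlinear heads, normalized prototypes and heterogeneous clients remain to be analyzed.

## Appendix A. Reduction to the Prototype Map

Throughout the appendices, $c$ and $C$ denote positive constants. Let $L(w,p)$ be the expectation of (1), and define $(\mathcal Mw)^m_y=\langle w^m,\mu^m_y\rangle$. In our applications, $L(\cdot,p)$ is coercive with positive definite Hessian, so its minimizer $w^*(p)$ is smooth.

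The *prototype map* is $\Phi(p)=\mathcal Mw^*(p)$. An *equilibrium* is a state $(w^*(p),p)$ with $\Phi(p)=p$. With $A=\nabla^2_{ww}L$ and $B=\nabla^2_{wp}L$, the Jacobian of $\Phi$ is

$$J=-\mathcal MA^{-1}B .$$

For the squared loss these matrices are constant.

Divide time into blocks by $t_1=1$ and $t_{n+1}=t_n+\lceil t_n^{a/2}\rceil$. Let $\rho\ge\pi([M])$ be the probability that some client is complete, and put

$$\alpha_n=E\eta_{t_n}(t_{n+1}-t_n),\qquad\gamma_n=\rho\,(t_{n+1}-t_n)/t_n .$$

Then $\alpha_n\to0$, $\gamma_n/\alpha_n\to0$ and $\sum_{j<n}\gamma_j\sim\rho\log t_n$. A prime on a state variable denotes its value one block later.

**Lemma 1.** *Block $n$ acts by*

$$w'=w-\alpha_n[\nabla_wL(\xi)+R_n(\xi)],\qquad p'=p+\gamma_n[\mathcal Mw-p+\tilde R_n(\xi)],\tag{4}$$

*where $R_n,\tilde R_n\to0$ in $C^1$ on bounded sets. The map from the start of the block to any round in it is $\mathrm{id}+O(\alpha_n)$ in the same sense. For the squared loss, all these maps are affine.*

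*Proof.* A round with configuration $\chi$ adds $-E\eta_t[g_\chi(\xi)+O(\eta_t)]$ to $w$ and $(t+1)^{-1}[\tilde g_\chi(\xi)+O(\eta_t)]$ to $p$, with errors measured in $C^1$ on bounded sets. There are finitely many maps $g_\chi,\tilde g_\chi$, all smooth. By Assumption 2 their means are $\nabla_wL$ and $\rho(\mathcal Mw-p)$.

The steps in a block sum to $O(\alpha_n)$, so Gronwall's inequality gives the second claim. We may therefore evaluate every bracket at the start of the block, at a cost of $O(\alpha_n)$ inside the bracket. Step sizes vary by a factor $1+o(1)$ within a block, so Assumption 1 gives (4). For the squared loss, every step is affine. ∎

We also use an elementary fact.

**(F)** If $0\le x_{n+1}\le(1-c\beta_n)x_n+o(\beta_n)$, where $0<\beta_n\to0$ and $\sum\beta_n=\infty$, then $x_n\to0$.

Call $J$ *expanding* if it has an eigenvalue with real part greater than 1.

**Lemma 2.** *In (b) and (c), let $\eta$ be sufficiently small.*

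*(a) For the squared loss, if all eigenvalues of $J$ have real part less than 1, every trajectory converges to the unique equilibrium.*

*(b) For the squared loss, if $J$ is expanding, there is $\kappa>0$ such that, for almost every initial state, $p_t$ is unbounded and $T^{-1-\kappa}\sum_{t\le T}|w_t|^2\to\infty$.*

*(c) For either loss, an equilibrium with expanding $J$ attracts only a null set of initial states.*

*Proof.* For a displacement $(\Delta w,\Delta p)$, use the coordinates $d=\Delta p$ and $e=\Delta w+A^{-1}B\Delta p$. Since $\gamma_n=o(\alpha_n)$, equation (4) becomes

$$e'=(I-\alpha_nA)e+\alpha_nr,\qquad d'=d+\gamma_n[(J-I)d+\mathcal Me+\tilde r],\tag{5}$$

with errors $r,\tilde r$ specified in each case below.

(a) The equilibrium exists and is unique because $I-J$ is invertible. For the displacement from it, $|r|+|\tilde r|\le\epsilon_n(1+|e|+|d|)$ with $\epsilon_n\to0$. In a Lyapunov norm for $J-I$,

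$$|e'|\le(1-c\alpha_n)|e|+\alpha_n|r|,\qquad|d'|\le(1-c\gamma_n)|d|+\gamma_n(C|e|+|\tilde r|).$$

From some block on, the sets $\{|d|\le R,\ |e|\le cR/(2C)\}$ are invariant for all $R\ge1$. Hence trajectories are bounded. Now (F) gives $e\to0$, and then $d\to0$.

*An invariant cone.* For (b) and (c), apply (5) to the difference of two trajectories. Given $\epsilon>0$, we have $|r|+|\tilde r|\le\epsilon(|e|+|d|)$ in all late blocks. This holds globally in (b). In (c), it holds while both trajectories lie in a small closed ball around the equilibrium.

Write $d=d^++d^-$, where $d^+$ lies in the spectral subspace of $J$ for real parts greater than 1, and $d^-$ lies in the complementary one. Choose norms and $k>0$ so that, for small $\gamma$, the map $I+\gamma(J-I)$ stretches the first subspace by at least $1+4k\gamma$ and the second by at most $1+k\gamma$. Consider the cone

$$|d^-|\le\delta|d^+|,\qquad|e|\le\delta^2|d^+| .$$

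For a nonzero vector in it, after dividing by $|d^+|$, equation (5) gives

$$\begin{aligned}|d'^+|&\ge1+\gamma_n(4k-C\delta^2-C\epsilon),\\ |d'^-|&\le\delta(1+k\gamma_n)+C\gamma_n(\delta^2+\epsilon),\\ |e'|&\le(1-c\alpha_n)\delta^2+C\alpha_n\epsilon .\end{aligned}$$

Choose $\delta$ small and then $\epsilon$ small. The cone is then invariant, and $|d^+|$ grows by a factor of at least $1+3k\gamma_n$ per block.

*Null sets pull back.* Both losses have bounded second derivatives. So the Jacobian of each round is uniformly within $O(\eta)$ of a bounded block-triangular matrix with diagonal blocks $I$ and $(1-\gamma)I$, where $0\le\gamma\le1/2$. For small $\eta$, each round is a local diffeomorphism, and preimages of null sets are null.

(c) Consider the closed set of states, at the start of a late block, whose block iterates never leave the ball. By the growth of $|d^+|$, it meets each line parallel to a fixed nonzero cone vector at most once. By Fubini it is null. The basin of attraction lies in countably many preimages of such sets.

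(b) Start at a late block from $\xi+\tau\Delta$, where $\Delta\ne0$ is in the cone. The trajectory is $\xi_t+\tau\Delta_t$. Since $J$ is injective on the expanding subspace, so is $A^{-1}B$. For small $\delta$ this gives $|\Delta w|\ge c|d^+|$ on the cone. With Lemma 1, it follows that $|\Delta w_t|\ge t^{2\kappa}$ for large $t$, where $\kappa=k\,\pi([M])$.

Hence the values of $\tau$ with $\sum_{t\le T}|w_t|^2\le T^{1+2\kappa}$ lie in an interval of length $O(T^{-\kappa})$. Apply Borel–Cantelli along $T=2^j$ and use monotonicity in $T$. For almost every $\tau$, the sum eventually exceeds $(T/2)^{1+2\kappa}$. Moreover, at most one $\tau$ gives bounded prototypes. Fubini and pulling back complete the proof. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

Let $G=\mathbb E\mu_y\mu_y^\top$ and $P_{ij}=\Pr(i,j\in O)$, so that $\Pi_{ij}=P_{ij}/P_{ii}>0$. Differentiating $L$ gives the blocks

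$$A_{ij}=P_{ij}(\Sigma+G)_{ij},\qquad(B\mathcal M)_{ij}=(P_{ii}-P_{ij})G_{ij}.$$

In particular, $A\succeq\pi([M])\Sigma\succ0$. The nonzero eigenvalues of $J$ are those of $-A^{-1}B\mathcal M$. Put $\omega=1-1/z$, and divide block row $i$ of $A+z^{-1}B\mathcal M$ by $P_{ii}$. We find that $z\neq0$ is an eigenvalue exactly when some $v\ne0$ satisfies

$$\sum_j\big[\Pi_{ij}\Sigma_{ij}+(\Pi_\omega)_{ij}G_{ij}\big]v_j=0\quad\text{for all }i.\tag{6}$$

Moreover, $\operatorname{Re}z>1$ if and only if $\omega\in\Omega$. We use two further observations.

*Rescaling.* For small $\tau>0$, replacing $(\Sigma,G)$ by $(\Sigma-\tau G,(1+\tau)G)$ preserves $A$ and the condition $\Sigma\succ0$. It multiplies the eigenvalues of $J$ by $1+\tau$.

*Realization.* Any real $N\times N$ pair $\Sigma\succ0$, $G\succeq0$ comes from a finite batch. Take the columns of $\sqrt N G^{1/2}$ as class means, and add to each mean the columns of $\pm\sqrt N\Sigma^{1/2}$. If $G=\mu\mu^\top$, the two means $\pm\mu$ suffice.

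**Theorem 1(a).** Suppose (6) holds with $\omega\in\Omega$, and take $D$ from (S). Define Hermitian matrices by $X_{ij}=v_i^*\Sigma_{ij}v_j$ and $Y_{ij}=v_i^*G_{ij}v_j$. They satisfy $X\succeq c\operatorname{diag}(|v_i|^2)$ and $Y\succeq0$. Multiply (6) by $d_iv_i^*$, sum over $i$, and take real parts:

$$0=\operatorname{tr}\big(\operatorname{He}(D\Pi)X^\top\big)+\operatorname{tr}\big(\operatorname{He}(D\Pi_\omega)Y^\top\big)\ge c\sum_i(\operatorname{Re}d_i)|v_i|^2>0 .$$

This contradiction shows that no pair $(\Sigma,G)$ gives an eigenvalue with real part greater than 1. By rescaling, none gives real part equal to 1 either. Lemma 2(a) applies.

**Theorem 1(b).** Fix $\omega\in\Omega$ at which (S) fails. Let $\mathcal W$ be the real vector space of Hermitian pairs $(X,Y)$ such that

$$\sum_j\big[\Pi_{ij}X_{ij}+(\Pi_\omega)_{ij}Y_{ij}\big]=0\quad\text{for all }i .$$

Under the pairing $\operatorname{tr}(HX^\top)+\operatorname{tr}(\tilde HY^\top)$, its annihilator consists of the pairs $(\operatorname{He}(D\Pi),\operatorname{He}(D\Pi_\omega))$ with $D$ complex diagonal.

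We claim that $\mathcal W$ contains a positive definite pair. Otherwise, separating $\mathcal W$ from the open cone of such pairs gives a $D$ for which both Hermitian parts are positive semidefinite and not both zero. Both have diagonal $(\operatorname{Re}d_i)$, so these numbers are nonnegative and not all zero.

If $\operatorname{Re}d_i=0$ for some $i$, then row $i$ of $\operatorname{He}(D\Pi)$ vanishes, so $d_i\Pi_{ij}+\bar d_j\Pi_{ji}=0$ for all $j$. Since $\Pi$ has positive entries, every $\operatorname{Re}d_j$ is then zero, which is impossible. Thus all $\operatorname{Re}d_i>0$, contrary to the choice of $\omega$. This proves the claim.

Take such a pair $(X,Y)$, and replace each entry $\zeta$ by the real block

$$\begin{pmatrix}\operatorname{Re}\zeta&-\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&\operatorname{Re}\zeta\end{pmatrix}.$$

This gives real positive definite matrices $\Sigma$ and $G$, with two coordinates per modality. The block multiplies $(1,-\mathrm i)^\top$ by $\zeta$, so (6) holds with every $v_j=(1,-\mathrm i)^\top$. For the batch realizing $(\Sigma,G)$, the matrix $J$ is therefore expanding.

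Finally, $F_t$ is a fixed strongly convex quadratic, so $\mathrm{Reg}_T\ge c\sum_{t\le T}|w_t|^2-CT$. Lemma 2(b) completes the proof. ∎

**Corollary 1.** For the first two claims take $D=I$. If $M=2$, both $\Pi$ and $\Pi_\omega$ have unit diagonal. Their off-diagonal entries have modulus at most 1, because $(\Pi_\omega)_{ij}$ is a convex combination of $1$ and $1-\omega$. If the rates are equal, $\Pi$ is a positive multiple of $P\succeq0$, and $\operatorname{He}\Pi_\omega$ is a convex combination of $\Pi$ and $\mathbf 1\mathbf 1^\top$.

For the converse, choose a real $x$ with $x^\top\Pi x<0$, and put $\Sigma=xx^\top+\epsilon I$. For small $\epsilon>0$, the numbers $\zeta_i=-\sum_j\Pi_{ij}\Sigma_{ij}$ have positive sum. Put $\mu=\zeta/(\sum_i\zeta_i)^{1/2}$ and $G=\mu\mu^\top$, whose row sums are the $\zeta_i$. Then $v=\mathbf 1$ solves (6) at $\omega=0$, so $J$ has eigenvalue 1. Rescaling makes $J$ expanding, and the conclusion follows as in Theorem 1(b). ∎

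## Appendix C. Proof of Theorem 2

With $\Lambda=\operatorname{diag}(\lambda_m)$, independence gives

$$\Pi_\omega=\mathbf 1\mathbf 1^\top+\omega(\Lambda-\mathbf 1\lambda^\top).$$

Choose a probability vector $\nu$ with $\lambda_m\nu_m=h$ for all $m$. If $h=0$, let it be concentrated on a reliable sensor.

Write $v\in\mathbb C^M$ as $V\nu+u$, where $V=\mathbf 1^\top v$ and $\mathbf 1^\top u=0$. Put $H=(u^*\Lambda u)^{1/2}$. Then $v^*\Lambda v=h|V|^2+H^2$ and $\lambda^\top v=MhV+\lambda^\top u$. Hence

$$v^*\Pi_\omega v=\big(1-\omega(M-1)h\big)|V|^2-\omega\bar V\lambda^\top u+\omega H^2 .\tag{7}$$

Let $u_0=\mathbf 1-M\nu$ and

$$\beta^2=u_0^\top\Lambda u_0=\sum_m\lambda_m-M^2h .$$

Since $\lambda^\top u=u_0^\top\Lambda u$, Cauchy–Schwarz gives $|\lambda^\top u|\le\beta H$. Condition (3) is equivalent to

$$\beta^2\le4\big(1-(M-1)h\big).\tag{8}$$

Suppose (8) holds, and let $|\omega|^2\le r:=\operatorname{Re}\omega$. Then $r\le1$, and the real part of (7) is at least

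$$\big(1-(M-1)h\big)|V|^2-\sqrt r\,\beta|V|H+rH^2\ \ge\ \big(\tfrac12\beta|V|-\sqrt r\,H\big)^2\ge0 .$$

This covers both $\Omega$ and $\omega=1$, so $D=I$ verifies (S).

If (8) fails, take $V=2$, $u=u_0$ and $\omega=1$. Then (7) equals $4(1-(M-1)h)-\beta^2<0$, and Corollary 1 gives instability. ∎

## Appendix D. Proof of Theorem 3

Relabel the modalities so that $\lambda=\Pr(1\in O,\,2\notin O)>0$, and let $q=\Pr(1,2\in O)>0$.

Give any further modalities input dimension zero. Their prototypes stay bounded, vanish at equilibria, and contribute only zero rows to $J$. Their only effect is to add bounded offsets in Step 2.

Let $\sigma(z)=1/(1+e^{-z})$ and

$$\phi_b(z)=\sigma(z-b)-\sigma(-z-b).$$

This is the derivative in $z$ of the total loss of two samples with margins $b\pm z$. It has the sign of $z$ and modulus at most 1. For bounded $b$, it satisfies $z\phi_b(z)\ge|z|-C$. We omit the constant factor $1/(\text{batch size})$ from all gradients.

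**Step 1: The batch.** Modality 1 has weights $(u_+,u_-,\theta)$, and modality 2 has weights $v=(v_+,v_-,v_0)$. A sample is determined by its class and its margin $y\langle w,x\rangle$, which is a linear form in $w$.

Fix an integer $r>2+1/q$ and a small $\epsilon>0$. Each class $y$ has $N=2r+9$ samples, where "$\pm$" denotes a pair:

| Margin | $u_y$ | $\pm u_y$ | $\pm(v_y-u_y)$ | $v_0$ | $\pm v_0$ | $\pm\epsilon\theta$ | $\theta+\langle g_y,v\rangle$ |
|---|---|---|---|---|---|---|---|
| Copies | 1 | $r$ | 1 | 1 | 1 | 1 | 1 |

The last sample will be classified with high confidence. It then controls the class mean while contributing almost no gradient.

Use the signed prototypes $\tilde s_y=yp^1_y$ and $s_y=yp^2_y$. They are running averages of $(u_y+\theta)/N$ and $(v_0+\langle g_y,v\rangle)/N$, respectively.

To choose $g_y$, consider the *reduced loss*. It omits the last two columns of the table and all clients without modality 1. Its Hessian in $(u,v)$ is positive definite. Its minimizer has $v_0=\log2$ and $v_y=u_y=U(s_y)$, where $U(s)$ is the root in $u$ of

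$$q\,[r\phi_0(u)-\sigma(-u)]+\lambda\,[(r+1)\phi_s(u)-\sigma(-u-s)]=0 .$$

The left side is increasing in $u$ and negative at $u=0$. For $u\ge0$ it is at least $qr\phi_0(u)-1$. Since $qr>1$, the function $U$ is bounded. By implicit differentiation it is smooth and Lipschitz. At $s=0$, the $s$-derivative of the left side is $\lambda\sigma'(u)>0$, so $U'(0)\ne0$.

Put

$$\psi(s)=\frac{U(s)-U(0)}{U'(0)},\qquad\hat v_y=\frac{v_y-U(0)v_0/\log2}{U'(0)} .$$

For a small $\delta>0$, define $g_\pm$ by the identities of linear forms

$$\frac{v_0+\langle g_+,v\rangle}N=3\hat v_+-\frac3\delta\hat v_-,\qquad\frac{v_0+\langle g_-,v\rangle}N=\delta\hat v_+ .$$

The reduced prototype map is then

$$\Phi_0(s)=\big(3\psi(s_+)-3\psi(s_-)/\delta,\ \ \delta\psi(s_+)\big).$$

A fixed point satisfies $s_+=3[\psi(s_+)-\psi(\delta\psi(s_+))/\delta]$. The function $\psi$ is smooth, bounded and Lipschitz, with $\psi(0)=0$ and $\psi'(0)=1$. Taylor's theorem therefore gives $|s_+|\le C\delta|s_+|$.

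Fix $\delta<1/C$. Then $0$ is the only fixed point. The Jacobian $D\Phi_0(0)$ has trace 3 and determinant 3, so its eigenvalues are $(3\pm\mathrm i\sqrt3)/2$.

**Step 2: Boundedness.** Let $z$ be a group of coordinates of $w$. Suppose that, along a trajectory, the local gradients satisfy

- $\langle\nabla_z,z\rangle\ge c_1|z|-C$ on clients that have both modalities 1 and 2;
- $\langle\nabla_z,z\rangle\ge-c_2|z|-C$ on all other clients,

where $qc_1>c_2\ge0$. Logistic gradients are bounded, so all local iterates in block $n$ lie within $O(\alpha_n)$ of its start. Assumption 1 then gives

$$|z'|^2\le|z|^2-2\alpha_n\big[(qc_1-c_2-o(1))|z|-C\big].\tag{9}$$

Thus $z$ stays bounded. The same hypotheses bound $z$ at an equilibrium, where the mean gradient vanishes.

We apply this in order, using $-z\sigma(-z-b)\ge-C$ whenever $b$ is bounded below.

1. For $u_y$, the hypotheses hold with $c_1=r-2$ and $c_2=1$. So $u$ is bounded.
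2. Every local $\theta$-derivative is nonpositive when $\theta\le0$. So $\theta$, and hence $\tilde s$, is bounded below.
3. For $v$, the hypotheses now hold with $c_1=1$ and $c_2=0$. So $v$ and $s$ are bounded.
4. For $\theta$, they now hold with $c_1=\epsilon$ and $c_2=0$. So $\theta$ and $\tilde s$ are bounded.

This proves (a). At an equilibrium $\theta>0$, because the mean $\theta$-derivative is strictly negative for $\theta\le0$. Items 1 and 3 therefore bound $(u,v,s)$ at all equilibria, uniformly in $\epsilon$.

**Step 3: Every equilibrium is expanding.** Take any sequence of equilibria with $\epsilon\to0$. Stationarity in $\theta$ reads

$$\sum_y\big[q\sigma(-\theta-\langle g_y,v\rangle)+\lambda\sigma(-\theta-s_y)\big]=\epsilon\sum_y\big[q\phi_0(\epsilon\theta)+\lambda\phi_{s_y}(\epsilon\theta)\big].\tag{10}$$

The right side is at most $2\epsilon$. Hence $\theta\to\infty$ and $\tilde s_y\to\infty$.

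Every term of $\nabla_{u,v}L$ omitted from the reduced loss now has margin tending to $+\infty$. These terms and their first derivatives tend to zero. So each limit point of $s$ is a fixed point of $\Phi_0$. Thus $s\to0$, and $(u,v)$ tends to the corresponding reduced minimizer.

It remains to control the response of $\theta$ to the prototypes. Since $\sigma(-x)\le2\sigma'(x)$ for $x\ge0$, both sides of (10) are eventually at most $2A_{\theta\theta}$. Since $|\sigma''|\le\sigma'$, we have $|\partial_b\phi_b(z)|\le\phi_b(z)$ for $z\ge0$. Consequently,

$$|\partial_{s_y}\partial_\theta L|\le\lambda\sigma'(\theta+s_y)+\lambda\epsilon\phi_{s_y}(\epsilon\theta)\le3A_{\theta\theta}.$$

Also $|A_{\theta v}|\le CA_{\theta\theta}$, and $\partial_\theta L$ does not involve $u$ or $\tilde s$. Differentiating $\partial_\theta L=0$ thus gives $|\mathrm d\theta|\le C(|\mathrm dv|+|\mathrm ds|)$, uniformly in $\epsilon$.

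Insert this into the differentiated $(u,v)$-equations. These differ from the reduced equations by coefficients that are $o(1)$. In the coordinates $(s,\tilde s)$ we obtain

$$J=\begin{pmatrix}D\Phi_0(0)&0\\O(1)&0\end{pmatrix}+o(1).$$

Its eigenvalues tend to $(3\pm\mathrm i\sqrt3)/2$, $0$ and $0$.

The sequence was arbitrary. We can therefore fix $\epsilon$ so small that, at every equilibrium, $J$ is expanding and 1 is not an eigenvalue. The equilibria are then isolated, hence countable. By Lemma 2(c), almost no trajectory converges to an equilibrium.

**Step 4: Conclusion.** By boundedness, local strong convexity, (4) and (F), we have $w_t-w^*(p_t)\to0$. Hence

$$p'=p+\gamma_n[\Phi(p)-p+o(1)].\tag{11}$$

If $p_t$ converges, its limit is a fixed point of $\Phi$, and the state converges to an equilibrium. If $w_t$ converges, so does $p_t$, by (4) and (F). So for almost every initial state neither converges.

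For such a state, $w^*(p_t)$ has a limit point other than the full-modality minimizer. During rounds $t,\dots,(1+\tau)t$ the prototypes move by $O(\tau)$. For a small fixed $\tau$, the excess loss is therefore bounded below by a positive constant on infinitely many such intervals. It is nonnegative in all other rounds. This proves (b).

In case (c), $w^*$ depends only on $s$, so (11) is a planar recursion. By Step 3, every zero of its vector field is a source. The limit set of a bounded recursion of the form (11) is compact, connected and invariant under the flow [13, Proposition 4.1 and Theorem 5.7].

For almost every initial state this set is not a single point, so it contains a point that is not an equilibrium. The forward limit set of that point lies in the same set and contains no source. By the Poincaré–Bendixson theorem, a compact forward limit set of a planar flow that contains no equilibrium is a periodic orbit. ∎

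## Appendix E. Proof of Theorem 4

(a) After balancing, all missing rates are equal and Assumption 2 still holds. Assumption 1 holds almost surely, by Hoeffding's inequality and Borel–Cantelli. Apply Corollary 1 and Theorem 1(a).

(b) The stored means do not depend on $w$. The proof of Lemma 1 and (F) give $\bar\mu_y\to\mu_y$.

Let $F$ be the expected full-modality loss. Since it has a unique minimizer, the inputs span the parameter space, its Hessian is positive definite, and $F(w)\ge c|w|-C$. The function $\tilde L(w)=L(w,\mathcal Mw)$ is $\pi([M])F$ plus nonnegative convex terms, so it is also coercive with positive definite Hessian. The proof of Lemma 1 gives

$$w'=w-\alpha_n[\nabla\tilde L(w)+o(1)]$$

on bounded sets.

For the squared loss, the update is affine in $w$, so the error is $o(1)(1+|w|)$ globally. Then (F) gives convergence to the minimizer of $\tilde L$.

For the logistic loss, every local objective $f$ is convex with $f(0)=\log2$, so $\langle\nabla f(w),w\rangle\ge f(w)-\log2$. Averaged over a block, this is at least $\pi([M])F(w)-o(1)|w|-C$. Hence $w_t$ is bounded, as in (9). Local strong convexity and (F) then give convergence. ∎
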